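\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}
\usepackage{enumerate}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\allowdisplaybreaks

\begin{document}

\title{Singularity problems for random matrices with independent Ising and Curie-Weiss rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In this paper, we determine the asymptotics of
\[S_n:=P(\det A=0),\]
where $A$ is an $n\times n$ sign matrix whose rows are independent samples of a spin model. We assume that the law of a row is a mixture of product measures with marginal probabilities in $[\delta,1-\delta]$, for a fixed $\delta>0$. We show that this covers all Ising models with bounded total interaction per site, on any graph and at any fixed positive temperature. Up to a factor $1+O(e^{-cn})$, the probability $S_n$ is the sum of the contributions of pairs of rows that agree up to sign and of linear relations among boundedly many columns. For the Curie-Weiss models we make the answer explicit. Without external field, it has a phase transition at $\beta_c/2$ in addition to the one at $\beta_c$. This extends the solution of the singularity problem for independent and identically distributed signs to rows with strongly dependent coordinates.
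\end{abstract}

\section{Introduction}

In this paper, we study the singularity of random matrices built from spin models. Let $\mu$ be a probability measure on $\{-1,1\}^n$, and let $A$ be the $n\times n$ matrix whose rows $X_1,\ldots,X_n$ are independent with law $\mu$. We want the asymptotic equivalent of
\begin{equation}\label{eq: def Sn}
S_n:=P(\det A=0)
\end{equation}
as $n\to\infty$, and we want to know which linear relations are responsible for it. Our main examples are the Ising models
\begin{equation}\label{eq: Ising}
\mu(\sigma)=\frac1Z\exp\Big\{\sum_{I\subset[n],\,|I|\leq k}J_I\prod_{i\in I}\sigma_i\Big\},\qquad \max_{i}\sum_{I\ni i}|J_I|\leq B,
\end{equation}
where $[n]=\{1,\ldots,n\}$, and $k$ and $B$ do not depend on $n$. The couplings $J_I$ may have any signs, and $B$ may be large. A special case, with $k=2$ and $B=2d\beta+|h|$, is the Curie-Weiss model
\begin{equation}\label{eq: CW}
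\mu(\sigma)=\frac{1}{Z_{d,\beta,h}}\exp\Big\{\frac{d\beta}{n}\Big(\sum_{j=1}^n\sigma_j\Big)^2+h\sum_{j=1}^n\sigma_j\Big\}.
\end{equation}
Here $d\geq1$, $\beta\geq0$ and $h\in\mathbb R$ are fixed, and the critical inverse temperature is $\beta_c=1/(2d)$; see \cite[Chapter~2]{FV}.

The classical singularity problem concerns independent fair signs. It is one of the main applications of Littlewood-Offord theory. Koml\'os \cite{Kom} proved that $S_n\to0$, and Kahn, Koml\'os and Szemer\'edi \cite{KKS} gave the first exponential bound. After improvements in \cite{TV} and \cite{BVW}, Tikhomirov \cite{Tik} obtained $S_n=(1/2+o(1))^n$. Asymptotic equivalents were found by Litvak and Tikhomirov \cite{LT} for sparse Bernoulli entries, and by Jain, Sah and Sawhney \cite{JSS} for all finitely supported non-uniform entry distributions. Recently, Hu, Song and Wu \cite{HSW} settled the uniform case; in particular, $S_n\sim2n^22^{-n}$ for fair signs. These sharp results are for independent and identically distributed entries. With dependence inside the rows, the exponential rate is known for rows that are uniform on the central slice \cite{JSSb}.

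For spins, Littlewood-Offord inequalities were proved by Rao \cite{Rao} for Markov chains, by Chang and Peng \cite{CP} for the Curie-Weiss models, and by Chang \cite{Cha} for general Ising models. The limiting spectra of matrices with Curie-Weiss entries are studied in \cite{FL} and \cite{FH}. We are not aware of an earlier determination of even the exponential rate of $S_n$ for \eqref{eq: CW} with $\beta>0$.

Our starting point is the argument of \cite{CP}, which uses that \eqref{eq: CW} is a mixture of product measures. For $\delta\in(0,1/2]$, we call $\mu$ a \emph{$\delta$-mixture} if it is a mixture of product measures on $\{-1,1\}^n$ under each of which every spin equals $1$ with a probability in $[\delta,1-\delta]$. These probabilities may vary from spin to spin, and the mixing measure is arbitrary. For such $\mu$, conditioning and \cite{LTV} give $S_n\leq2e^{-cn}$ for some $c=c(\delta)>0$.

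We now state our results. First, the class of mixtures contains all the models above.

\begin{theorem}\label{thm: mixture}
Every measure of the form \eqref{eq: Ising} is a $\delta$-mixture with $\delta=(1+4ke^{4B})^{-1}$.
\end{theorem}

Secondly, we solve the singularity problem for $\delta$-mixtures. A vector is \emph{$K$-sparse} if it has at least one and at most $K$ non-zero coordinates. Let
\[q(\mu):=\sum_\sigma\mu(\sigma)^2\]
be the probability that two independent samples of $\mu$ coincide. The next theorem says that long linear relations are exponentially less likely than such a coincidence.

\begin{theorem}\label{thm: local}
For every $\delta\in(0,1/2]$ there are $K\geq2$, $c>0$ and $n_0$ with the following property. Let $n\geq n_0$, and let the rows of $A$ be independent, with laws $\mu_1,\ldots,\mu_n$ that are $\delta$-mixtures. Then
\[P(\det A=0,\text{ and neither $A$ nor $A^{\top}$ has a $K$-sparse kernel vector})\leq e^{-cn}\max_jq(\mu_j).\]
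\end{theorem}

Let $\mathcal V_K$ be the set of primitive $K$-sparse vectors $v\in\mathbb Z^n$, taken up to sign, such that the hyperplane $v^\perp$ is spanned by points of $\{-1,1\}^n$. From Theorem~\ref{thm: local} we get our main result.

\begin{theorem}\label{thm: main}
Let $\mu$ be a $\delta$-mixture, and let $K$ be as in Theorem~\ref{thm: local}. Then
\begin{equation}\label{eq: main}
S_n=(1+O(e^{-cn}))\Big[\binom n2P(X_1=\pm X_2)+\sum_{v\in\mathcal V_K}\mu(v^\perp)^n\Big],
\end{equation}
where $c>0$ and the implied constant depend only on $\delta$. In particular, \eqref{eq: main} holds uniformly over the Ising models \eqref{eq: Ising} with given $k$ and $B$.
\end{theorem}

Next, we evaluate \eqref{eq: main} for the Curie-Weiss models.

\begin{theorem}\label{thm: CW}
Let $\mu$ be given by \eqref{eq: CW}, and let $r_n$ be the expectation of $\sigma_1\sigma_2$ under $\mu$. Then, for some $c>0$,
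\[S_n=(1+O(e^{-cn}))\binom n2\Big[\frac{Z_{d,2\beta,2h}+Z_{d,2\beta,0}}{Z_{d,\beta,h}^2}+\Big(\frac{1+r_n}{2}\Big)^n+\Big(\frac{1-r_n}{2}\Big)^n\Big].\]
\end{theorem}

Put $s(m)=-\frac{1+m}2\ln\frac{1+m}2-\frac{1-m}2\ln\frac{1-m}2$ and
\[\psi(\beta,h):=\max_{|m|\leq1}\{d\beta m^2+hm+s(m)\},\qquad \kappa:=2\psi(\beta,h)-\psi(2\beta,2h).\]

\begin{theorem}\label{thm: CW asymptotics}
For the Curie-Weiss models, the following holds as $n\to\infty$. Here $C$ denotes a positive constant depending on $d$, $\beta$ and $h$.
\begin{enumerate}[(1)]
\item For $h=0$ and $x:=\beta/\beta_c\in[0,1/2)$, we have
\[S_n\sim\Big(\frac{1-x}{\sqrt{1-2x}}+\cosh\frac{x}{1-x}\Big)n^22^{-n}.\]
\item For $h=0$ and $\beta=\beta_c/2$, we have
\[S_n\sim\frac{(3/4)^{1/4}\,\Gamma(1/4)}{2\sqrt{2\pi}}\,n^{9/4}2^{-n}.\]
\item For $h=0$ and $\beta>\beta_c/2$, we have $S_n\sim n^2Z_{d,2\beta,0}/Z_{d,\beta,0}^2$. This gives $S_n\sim Cn^2e^{-\kappa n}$ for $\beta\neq\beta_c$, and $S_n\sim Cn^{3/2}e^{-\kappa n}$ for $\beta=\beta_c$.
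\item For $h\neq0$ and $\beta>0$, we have $S_n\sim\frac12n^2Z_{d,2\beta,2h}/Z_{d,\beta,h}^2\sim Cn^2e^{-\kappa n}$.
\end{enumerate}
In cases (3) and (4), $\kappa<\ln2$.
\end{theorem}

\begin{remark}
In case (1), rows and columns contribute at the same order, and $x=0$ recovers the theorem of \cite{HSW} for fair signs. In the other cases the rows dominate. The first transition occurs at $\beta_c/2$, where the Curie-Weiss model itself has none.
\end{remark}

\begin{remark}
Unlike for independent and identically distributed signs, pairs of rows and columns do not suffice in \eqref{eq: main}. Take $\mu(\sigma)\propto\exp\{-J(\sigma_1+\sigma_2+\sigma_3+\sigma_4)^2\}$ with $J$ large and fixed. The first four columns sum to zero with probability at least $0.9^n$. Two rows or two columns agree up to sign with probability $O(0.7^n)$.
\end{remark}

The proof of Theorem~\ref{thm: local} has two parts. The first bounds the probability that a typical row lies in the span of the others by $e^{\varepsilon n}\max_jq(\mu_j)$. It follows the scheme of thresholds and inversion of randomness of \cite{Tik}, with a continuous version of the random rounding in \cite{Liv,Tik}, and it discards atypical rows as in \cite{LT,JSS}. The inversion arguments of \cite{Tik,JSS} use the product or slice structure of a row. We replace them by an argument that needs only small atoms and a few fair coins. High moments over a continuous random direction are also used in \cite{HSW}.

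The second part overcomes the loss $e^{\varepsilon n}$. A long relation among the rows has exponentially large coefficients. Each coefficient forces torsion in the cokernel of the other $n-1$ rows, and this costs a further factor $e^{-cn}$ with $c$ independent of $\varepsilon$. The torsion estimate uses the level sets of Hal\'asz \cite{Hal}, the exchange argument of \cite{KKS,TV}, and lists of primes in the manner of Nguyen and Wood \cite{NW}. We need it with an exponential bound, for all orders at once, and for entries that are not identically distributed.

\emph{Organization of the paper}: Section~\ref{sect: mixture} contains the proof of Theorem~\ref{thm: mixture} and basic facts on mixtures. In Section~\ref{sect: random} we prove a Littlewood-Offord inequality for random coefficients, and in Section~\ref{sect: kernel} we transfer it to kernel vectors. Section~\ref{sect: torsion} gives the torsion estimate for Bernoulli matrices. Theorems~\ref{thm: local} and \ref{thm: main} are proved in Section~\ref{sect: singularity}, and Theorems~\ref{thm: CW} and \ref{thm: CW asymptotics} in Section~\ref{sect: CW}. The constants $c,C>0$ may change from line to line. They depend only on the fixed parameters, such as $\delta$ and $\varepsilon$, and $n$ is large in terms of these parameters.

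\section{Ising models as mixtures of Bernoulli random variables}\label{sect: mixture}

In this section, we prove Theorem~\ref{thm: mixture} and collect some properties of mixtures. The extraction of independent noise from dependent fields is also studied in \cite{BHS}.

\subsection{Proof of Theorem~\ref{thm: mixture}}

For $s\in[-1,1]^n$, write $s_I=\prod_{i\in I}s_i$ and $g_\emptyset(s)=\exp\{\sum_IJ_Is_I\}$. Let $\tau_i$ act on functions by changing the sign of $s_i$. Put $a=e^{-4B}/(4k)$ and
\[g_U=\prod_{i\in U}(1-a\tau_i)\,g_\emptyset,\qquad U\subset[n].\]
We show by induction on $|U|$ that
\begin{equation}\label{eq: induction}
g_U>0\quad\text{and}\quad|\partial_jg_U|\leq2Bg_U\ \text{ for all }j\notin U.
\end{equation}
This is clear for $U=\emptyset$. Assume it for all proper subsets $U'$ of $U$. For $i\notin U'$, integration in $s_i$ gives $\tau_ig_{U'}\leq e^{4B}g_{U'}$. Hence $g_{U'\cup\{i\}}\geq(1-\frac1{4k})g_{U'}$, and in particular $g_U>0$. For $j\notin U$, we have
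\[\partial_jg_U=\sum_{I\ni j}J_I\,s_{I\setminus\{j\}}\prod_{i\in I\cap U}(1+a\tau_i)\,g_{U\setminus I}.\]
By the two preceding inequalities,
\[0<\prod_{i\in I\cap U}(1+a\tau_i)\,g_{U\setminus I}\leq\Big(1+\frac1{4k}\Big)^kg_{U\setminus I}\leq\Big(\frac{4k+1}{4k-1}\Big)^kg_U\leq2g_U.\]
This proves \eqref{eq: induction}. Finally, $g_\emptyset=(1-a^2)^{-n}\prod_{i=1}^n(1+a\tau_i)g_{[n]}$. So $\mu$ is obtained by sampling a configuration with weights $g_{[n]}>0$ and then flipping its spins independently with probability $a/(1+a)=\delta$. This proves Theorem~\ref{thm: mixture}.

\subsection{Basic properties}

Let $\mu$ be a $\delta$-mixture. The corresponding facts for product measures give
\begin{equation}\label{eq: basic}
\mu(\sigma)\leq(1-\delta)^n,\qquad \mu(v^\perp)\leq1-\delta\ \ (v\neq0).
\end{equation}
In particular, $2^{-n}\leq q(\mu)\leq e^{-\delta n}$.

Every $p\in[\delta,1-\delta]$ equals $\delta/2+(1-\delta)p'$ for some $p'\in[0,1]$. Hence $\mu$ can be sampled in two steps. We sample a configuration from an auxiliary law. Then each coordinate, independently with probability $\delta$, is \emph{refreshed}, i.e.\ replaced by an independent fair sign.

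For a measure $\lambda$ on $\{-1,1\}^n$, $y\in\mathbb R^n$ and $t\geq0$, define
\[Q(\lambda,y,t):=\sup_{x\in\mathbb R}\lambda\{\sigma:|\sigma\cdot y-x|\leq t\}.\]

\begin{lemma}\label{lem: LO}
Let $\mu$ be a $\delta$-mixture, and suppose that $|y_i|\geq1$ for $k\geq1$ indices $i$. Then $Q(\mu,y,t)\leq2t/\sqrt{\delta k}$ for $t\geq1$.
\end{lemma}
\begin{proof}
Let $N$ be the number of these $k$ coordinates that are refreshed, and condition on everything except their new signs. By Erd\H{o}s's inequality \cite{Erd}, an open interval of length $2$ contains $\sigma\cdot y$ with conditional probability at most $\binom N{\lfloor N/2\rfloor}2^{-N}\leq(N+1)^{-1/2}$. At most $2t$ such intervals cover $[x-t,x+t]$. We conclude by Jensen's inequality, since $E[(N+1)^{-1}]\leq1/(\delta k)$.
\end{proof}

\begin{lemma}\label{lem: sparse}
A sign matrix has a $K$-sparse kernel vector if and only if it has a kernel vector in $\mathcal V_K$. Moreover, $|\mathcal V_K|\leq C_Kn^K$.
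\end{lemma}
\begin{proof}
Let $I$ be the support of a $K$-sparse kernel vector. The restrictions of the rows to $I$ span a non-zero proper subspace of $\mathbb R^I$. Add sign vectors until it becomes a hyperplane of $\mathbb R^I$. The primitive normal of this hyperplane, extended by zeros, is a kernel vector in $\mathcal V_K$. For the count, note that $v\in\mathcal V_K$ is determined by its support and by the set of sign patterns on that support which are orthogonal to $v$.
\end{proof}

\section{Littlewood-Offord problem with random coefficients}\label{sect: random}

In this section, we show that for almost all coefficients $y$, the law of $\sigma\cdot y$ is spread out down to the scale of the atoms of $\mu$. Given $H>0$, the \emph{light part} of $\mu$ is its restriction to $\{\sigma:\mu(\sigma)\leq e^{-Hn}\}$.

\begin{proposition}\label{prop: random}
Fix $\delta$ and $\varepsilon\in(0,1)$. There are $c_0=c_0(\delta,\varepsilon)>0$ and an absolute constant $C_0$ such that the following holds for large $n$. Let $H\in[\varepsilon,1]$, and let $\lambda$ be the light part of a $\delta$-mixture $\mu$. Let $y$ be uniform on $\prod_i[-b_i,b_i]$, where $1\leq b_i\leq n^5$. Then, for each $t\in[e^{-(H-\varepsilon)n},1]$,
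\[P\Big(Q(\lambda,y,t)>C_0t\big(Q(\mu,y,1)+1/n\big)\Big)\leq n^{-c_0n}.\]
\end{proposition}

We will use the next lemma twice.

\begin{lemma}\label{lem: moment}
Let $(y_i)_{i\in I}$ be independent random variables with densities bounded by $1$. Let $\lambda$ be a measure on $\{-1,1\}^I$ of total mass at most $1$, with atoms at most $a$. Then, for measurable $f\geq0$ and integers $k\geq1$,
\[E\Big(\sum_\sigma\lambda(\sigma)f(\sigma\cdot y)\Big)^k\leq\big(\|f\|_1+2^ka\|f\|_\infty\big)^k.\]
\end{lemma}
\begin{proof}
Expand the power as a sum over $(\sigma^1,\ldots,\sigma^k)$. Call $j$ new if $\sigma^j$ is not in the span of $\sigma^1,\ldots,\sigma^{j-1}$. If there are $r$ new indices, the corresponding vectors have an $r\times r$ minor of absolute value at least $1$. A change of variables in the $r$ coordinates of this minor gives
\[E\prod_jf(\sigma^j\cdot y)\leq\|f\|_1^r\|f\|_\infty^{k-r}.\]
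A subspace of dimension at most $k$ contains at most $2^k$ sign vectors, because its points are determined by at most $k$ of their coordinates; this is Odlyzko's observation \cite{Odl}. Now sum over $\sigma^k,\sigma^{k-1},\ldots,\sigma^1$ in this order.
\end{proof}

\subsection{Proof of Proposition~\ref{prop: random}}

Choose $\eta=\eta(\delta,\varepsilon)\in(0,1/2)$ with $\delta^{-\eta}\leq e^{\varepsilon/2}$. Put $m=\lfloor\eta n\rfloor$, $I=[m]$ and $a=e^{-(H-\varepsilon/2)n}$. Sample $\sigma$ from $\mu$ as in Section~\ref{sect: mixture}, and let $F$ be the set of refreshed coordinates in $I$. Let $\mu'$ be the law of $\sigma_{I^c}$, and let $\mathcal G$ be the event $\mu'(\sigma_{I^c})\leq a$. Since $\mu(\sigma)\geq\delta^m\mu'(\sigma_{I^c})$, every configuration in the support of $\lambda$ satisfies $\mathcal G$.

Let $\phi(x)=t^{-1}(2-|x|/t)_+$. With expectations over $\sigma$ and $F$ only, define
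\[f_F(x)=E\Big[1_{\mathcal G}\,\phi\Big(x-\sum_{i\notin F}\sigma_iy_i\Big)\Big|F\Big],\qquad g(x)=E[1_{\mathcal G}\,\phi(x-\sigma\cdot y)].\]
Write $B_J$ for the law of $\sum_{i\in J}\xi_iy_i$, where the $\xi_i$ are independent fair signs. Then
\begin{equation}\label{eq: g}
g=E_F[f_F*B_F],\qquad Q(\lambda,y,t)\leq t\|g\|_\infty.
\end{equation}
The functions $f_F$ and $g$ vanish outside $[-R,R]$, where $R=n^7$. They have integral at most $4$ and Lipschitz constant at most $t^{-2}\leq e^{2n}$. Let $\mathcal X$ be a grid of mesh $e^{-3n}$ in $[-R,R]$. Union bounds over $F$ and $\mathcal X$ cost only a factor $C^n$.

\emph{Step 1: a crude bound.} The set $F$ is independent of $\sigma_{I^c}$. So the conditional law of $\sigma_{F^c}$ given $F$, restricted to $\mathcal G$, has atoms at most $a$. Take $k=\lfloor\varepsilon n/2\rfloor$. Since $a/t\leq e^{-\varepsilon n/2}$, Lemma~\ref{lem: moment} gives $E_yf_F(x)^k\leq6^k$. Hence $P(f_F(x)>n)\leq(6/n)^k$. By a union bound, with probability at least $1-n^{-cn}$,
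\begin{equation}\label{eq: step1}
\|f_F\|_\infty\leq2n\quad\text{for all }F\subset I.
\end{equation}

\emph{Step 2: high frequencies are small in $L^2$.} Call $F$ large if $|F|\geq\delta m/2$. For each large $F$, fix a partition $F=F_1\cup F_2$ into sets of size at least $m_1=\lfloor\delta m/4\rfloor$. For $\theta\geq1$, we have $P(|\sin\theta y_i|\leq2n^{-1/4})\leq Cn^{-1/4}$. So this inequality on the sine holds for at least half of the $i\in F_1$ with probability at most $C^nn^{-m_1/8}$. Take a union bound over $F$ and over a grid of mesh $n^{-6}$ in $[1,e^{3n}]$. With probability at least $1-n^{-cn}$, for all large $F$,
\begin{equation}\label{eq: step2}
\prod_{i\in F_1}|\cos\theta y_i|\leq e^{-m_1/(4\sqrt n)}\quad\text{for }1\leq|\theta|\leq e^{3n}.
\end{equation}

Fix a real Schwartz function $\chi$ whose Fourier transform $\int\chi(x)e^{-i\theta x}\,\mathrm dx$ takes values in $[0,1]$ and equals $1$ on $[-1,1]$. For large $F$, put
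\[w_F=(f_F-f_F*\chi)*B_{F_1}.\]
We apply Plancherel's identity. For $|\theta|\leq e^{3n}$ we use \eqref{eq: step2} and $\|f_F\|_2^2\leq8n$. For $|\theta|>e^{3n}$ we use $\|f_F'\|_2\leq\|\phi'\|_2\leq2e^{3n/2}$. Thus \eqref{eq: step1} and \eqref{eq: step2} imply
\begin{equation}\label{eq: w}
\|w_F\|_2\leq e^{-c\sqrt n},\qquad\|w_F\|_\infty\leq Cn.
\end{equation}

\emph{Step 3: from $L^2$ to $L^\infty$.} The function $w_F$ does not depend on $(y_i)_{i\in F_2}$. Condition on the other coordinates of $y$, and suppose that \eqref{eq: w} holds. Apply Lemma~\ref{lem: moment} to the uniform measure on $\{-1,1\}^{F_2}$, the function $u\mapsto|w_F(x-u)|1_{|u|\leq R}$, and $k=\lfloor m_1/2\rfloor$. We get
\[E|w_F*B_{F_2}(x)|^k\leq\big(\sqrt{2R}\,e^{-c\sqrt n}+Cn2^{-m_1/2}\big)^k.\]
So $|w_F*B_{F_2}(x)|>1/(2n)$ has conditional probability at most $e^{-cn^{3/2}}$. The function $w_F*B_{F_2}$ is $Ce^{2n}$-Lipschitz. Hence, with probability at least $1-n^{-c_0n}$, we have \eqref{eq: step1} and
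\[\sup_{|x|\leq R}|w_F*B_{F_2}(x)|\leq1/n\quad\text{for all large }F.\]

By Chernoff's bound, $F$ fails to be large with probability at most $e^{-\delta m/8}$. For such $F$ we use \eqref{eq: step1}. By \eqref{eq: g}, it follows that $|g-g*\chi|\leq2/n$ on $[-R,R]$. The integral of $g$ over any unit interval is at most $12Q(\mu,y,1)$. Since $\chi$ decays rapidly, $\|g*\chi\|_\infty\leq CQ(\mu,y,1)$ with an absolute constant $C$. Together with \eqref{eq: g}, this proves Proposition~\ref{prop: random}.

\section{Littlewood-Offord problem for kernel vectors}\label{sect: kernel}

In this section, the rows $X_1,\ldots,X_n$ of $A$ are independent, and their laws $\mu_1,\ldots,\mu_n$ are $\delta$-mixtures. Let $v_1^*\geq\cdots\geq v_n^*$ be the absolute values of the coordinates of $v$. We call $v\neq0$ \emph{regular} if $v_1^*\leq n^4v^*_{\lceil n/20\rceil}$. From now on, $K=\lceil64e^{16}/\delta\rceil$.

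\begin{lemma}\label{lem: regular}
With probability at least $1-e^{-2n}$, either $A$ has a $K$-sparse kernel vector, or all its non-zero kernel vectors are regular.
\end{lemma}
\begin{proof}
For $k<\ell$, let $\mathcal B(k,\ell)$ be the event that some kernel vector satisfies $v_k^*=2$, $v_1^*\leq2n^3$ and $v_\ell^*\leq2/n$. Round the $\ell$ largest coordinates of such a vector to the nearest multiples of $1/n$, and replace the others by $0$. The resulting vector $y$ has $y_k^*\geq1$ and $|X_j\cdot y|\leq2$ for all $j$. There are at most $2^nn^{5\ell}$ possible vectors $y$. By Lemma~\ref{lem: LO},
\[P(\mathcal B(k,\ell))\leq2^nn^{5\ell}(4/\sqrt{\delta k})^n.\]
Let $\ell_1=\lfloor n/\ln n\rfloor$ and $\ell_2=\lceil n/20\rceil$. The bound is at most $e^{-3n}$ for $(k,\ell)=(K,\ell_1)$ and for $(k,\ell)=(\ell_1,\ell_2)$.

Suppose that neither event occurs and that $A$ has no $K$-sparse kernel vector. Let $v\neq0$ be a kernel vector. The columns indexed by its $K$ largest coordinates are linearly independent. So they contain an invertible $K\times K$ sign matrix, whose inverse has entries at most $(K-1)!$ in absolute value. Hence $v_1^*\leq K!\,n\,v_{K+1}^*\leq n^2v_K^*$. Since $\mathcal B(K,\ell_1)$ fails, $v_1^*\leq n^3v_{\ell_1}^*$. Since $\mathcal B(\ell_1,\ell_2)$ fails, $v_1^*\leq n^4v_{\ell_2}^*$.
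\end{proof}

Given $H$, let $\lambda_j$ be the light part of $\mu_j$. We call row $j$ \emph{light} if $\mu_j(X_j)\leq e^{-Hn}$, and \emph{heavy} otherwise. Put $Q^*(y,t)=\max_jQ(\lambda_j,y,t)$.

\begin{proposition}\label{prop: kernel}
Fix $\delta$, $\varepsilon\in(0,1)$ and an integer $K_0\geq0$. For large $n$ and each $H\in[\varepsilon,1]$, the following event has probability at most $e^{-2n}$: at most $K_0$ rows are heavy, and $A$ has a regular kernel vector $v$ with $Q^*(v,0)>e^{-(H-\varepsilon)n}$.
\end{proposition}

\subsection{Proof of Proposition~\ref{prop: kernel}}

Let $c_0$ and $C_0\geq1$ be as in Proposition~\ref{prop: random}. Put
\[\ell=\lceil n\min(c_0/10,1/20)\rceil,\qquad L=\frac{18C_0}{\sqrt{\delta\ell}},\qquad t_0=e^{-(H-\varepsilon)n}.\]
Suppose that the event occurs. Normalize $v$ by $v_\ell^*=2$, and let $I$ index its $\ell$ largest coordinates. Then $2\leq|v_i|\leq2n^4$ on $I$, and $|v_i|\leq2$ off $I$. We have $Q^*(v,t_0)>t_0\geq Lt_0$. By Lemma~\ref{lem: LO}, $Q^*(v,t)\leq Lt$ for $t\geq1/3$. Hence there is $t<1/3$ of the form $2^it_0$, $i\geq0$, with
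\begin{equation}\label{eq: threshold}
Lt<Q^*(v,t)\leq Q^*(v,2t)\leq2Lt.
\end{equation}
There are at most $2n2^n$ pairs $(I,t)$. Fix one, and let $\mathcal E$ be the part of the event on which some $v$ leads to this pair.

Let $y=v+z$, where $z$ is uniform on $[-t/\sqrt n,t/\sqrt n]^n$. For every sign vector $\sigma$, we have $E_z(\sigma\cdot z)^2=t^2/3$. Define
\[\Psi_j(y)=\sum_\sigma\lambda_j(\sigma)e^{-(\sigma\cdot y/t)^2}.\]
We claim that, for a large absolute constant $C_1$, the following three conditions hold together with probability at least $1/2$ over $z$:
\[\text{(a) }\|Ay\|_2^2\leq4nt^2,\qquad\text{(b) }Q^*(y,3t)>Lt/2,\qquad\text{(c) }\sum_j\Psi_j(y)\leq C_1nLt.\]
Since $Ay=Az$, condition (a) fails with probability at most $1/12$. For (b), choose $j$ and $x$ such that $\{\sigma:|\sigma\cdot v-x|\leq t\}$ has $\lambda_j$-mass greater than $Lt$. The expected proportion of this mass on which $|\sigma\cdot z|>2t$ is at most $1/12$. So (b) fails with probability at most $1/6$.

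For (c), note that by \eqref{eq: threshold} the set $\{it\leq|\sigma\cdot v|<(i+1)t\}$ has $\lambda_j$-mass at most $4Lt$ for each integer $i\geq0$. For $i\geq1$, on this set,
\[E_ze^{-(\sigma\cdot y/t)^2}\leq e^{-i^2/4}+\frac{4}{3i^2}.\]
Hence $E_z\Psi_j(y)\leq CLt$, and (c) fails with probability at most $1/4$. This proves the claim.

Let $\mathcal R=[-3n^4,3n^4]^I\times[-3,3]^{I^c}$. Let $D$ be the set of $y\in\mathcal R$ that satisfy (b), (c) and $|y_i|\geq1$ on $I$. The set $D$ does not depend on $A$. For $y\in D$, Lemma~\ref{lem: LO} and the choice of $L$ give $Lt/2\geq3C_0t(Q(\mu_j,y,1)+1/n)$ for all $j$. So Proposition~\ref{prop: random} at scale $3t$ yields
\[\operatorname{vol}(D)\leq n\cdot n^{-c_0n}\cdot6^nn^{4\ell}.\]
For fixed $y\in D$, independence of the rows, (c) and the arithmetic-geometric mean inequality give
\[P(\text{(a) holds, at most $K_0$ rows are heavy})\leq e^{4n}\sum_{|J|=n-K_0}\prod_{j\in J}\Psi_j(y)\leq e^{4n}n^{K_0}(2C_1Lt)^{n-K_0}.\]
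On $\mathcal E$, the set of $y\in D$ satisfying (a) has volume at least $\frac12(2t/\sqrt n)^n$. By Fubini's theorem,
\[P(\mathcal E)\leq2\Big(\frac{\sqrt n}{2t}\Big)^n\operatorname{vol}(D)\,e^{4n}n^{K_0}(2C_1Lt)^{n-K_0}\leq C^nn^{4\ell-c_0n}.\]
Here we used $L\sqrt n\leq C$ and $Lt\geq e^{-2n}$. Since $4\ell\leq c_0n/2$, a sum over $(I,t)$ proves Proposition~\ref{prop: kernel}.

\section{Torsion for Bernoulli random matrices}\label{sect: torsion}

In this section, we consider matrices with independent entries. Write $\mathbb T=\mathbb R/\mathbb Z$.

\begin{proposition}\label{prop: torsion}
Fix $\delta$ and $a>0$. Let $A'$ be an $m\times(m+1)$ matrix of independent signs, each equal to $1$ with a probability in $[\delta,1-\delta]$. There is $c=c(\delta,a)>0$ such that, for large $m$,
\[P\big(\operatorname{rank}A'=m,\text{ and }\theta^{\top}A'=0\text{ for some }\theta\in\mathbb T^m\text{ of finite order at least }e^{am}\big)\leq e^{-cm}.\]
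\end{proposition}

We first make a reduction. Let $Y_0,\ldots,Y_m$ be the columns of $A'$. At the cost of a factor $m+1$, we may restrict to the event that $Y_0,\ldots,Y_{m-1}$ are linearly independent. Condition on $Y_0$, and change the signs of rows so that $Y_0=(1,\ldots,1)$. Put
\[W_0=Y_0,\qquad W_l=(Y_0-Y_l)/2\in\{0,1\}^m\quad(1\leq l\leq m).\]
The entries of $W_1,\ldots,W_m$ are independent, with means in $[\delta,1-\delta]$. If $\theta^\top A'=0$, then $2\theta$ belongs to
\[\Theta:=\{\varphi\in\mathbb T^m:\varphi\cdot W_l=0\text{ for }0\leq l\leq m\}.\]
Let $T=e^{bm}$, where $b\in(0,a/2)$ is a small constant. It is enough to show that
\begin{equation}\label{eq: torsion goal}
P(W_0,\ldots,W_{m-1}\text{ are linearly independent, and }\Theta\text{ has an element of order}\geq T)\leq e^{-cm}.
\end{equation}
On this event, $\Theta$ is finite. We will often use the following fact. A non-zero determinant of size at most $m$ with entries in $\{-1,0,1\}$ has at most $\log_2m!\leq m^2$ prime divisors.

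\subsection{Two lemmas}

\begin{lemma}\label{lem: support}
There is $\alpha=\alpha(\delta)\in(0,1/4)$ such that, with probability at least $1-e^{-cm}$, every non-zero element of $\Theta$ has more than $\alpha m$ non-zero coordinates.
\end{lemma}
\begin{proof}
Let $k=\lfloor\alpha m\rfloor$ and $r=\lfloor m/2\rfloor$. It suffices that the restrictions of $W_1,\ldots,W_m$ to any $k$ coordinates generate $\mathbb Z^k$. Fix the $k$ coordinates. If $r$ of the restricted vectors fail to span over a given field, then some $k-1$ of them span a proper subspace containing the others. This has probability at most $\binom mk(1-\delta)^{r-k}$.

Apply this bound to $W_1,\ldots,W_r$ over $\mathbb Q$. If they span, choose a non-zero $k\times k$ minor. Then apply the bound to $W_{r+1},\ldots,W_{2r}$ over $\mathbb F_p$, for each prime $p$ dividing this minor. The total failure probability is at most $\binom mk^2(1+m^2)(1-\delta)^{r-k}$, which is exponentially small for small $\alpha$.
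\end{proof}

We call a finite subgroup $\Gamma\subset\mathbb T^m$ \emph{spread} if all its non-zero elements have more than $\alpha m$ non-zero coordinates. Define
\[\|\varphi\|^2=\sum_{i=1}^m\sin^2(\pi\varphi_i),\qquad\Sigma_s(\Gamma)=\sum_{\varphi\in\Gamma}e^{-s\|\varphi\|^2},\qquad x(\Gamma)=\frac{\Sigma_\delta(\Gamma)}{|\Gamma|}.\]
The function $\|\cdot\|$ satisfies the triangle inequality. Let $\Gamma^\perp\subset\mathbb Z^m$ be the annihilator of $\Gamma$. The map $\Gamma\mapsto\Gamma^\perp$ is an inclusion-reversing bijection onto the sublattices of finite index, and $\Gamma^\perp$ has index $|\Gamma|$.

Put $\gamma=2^{-21}\delta$. Let $Z\in\mathbb Z^m$ have independent coordinates, equal to $1$ and to $-1$ with probability $\gamma/4$ each, and to $0$ otherwise. Then
\[|Ee^{2\pi i\varphi\cdot W_l}|\leq e^{-\delta\|\varphi\|^2}\ \ (l\geq1),\qquad Ee^{2\pi i\varphi\cdot Z}=\prod_i(1-\gamma\sin^2\pi\varphi_i).\]
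Averaging over $\varphi\in\Gamma$ gives
\begin{equation}\label{eq: masses}
P(W_l\in\Gamma^\perp)\leq x(\Gamma)\ \ (l\geq1),\qquad\frac{\Sigma_{2\gamma}(\Gamma)}{|\Gamma|}\leq P(Z\in\Gamma^\perp)\leq\frac{\Sigma_\gamma(\Gamma)}{|\Gamma|}.
\end{equation}
From now on, $b$ is small in terms of $a$, $\alpha$ and $\delta$.

\begin{lemma}\label{lem: lazy}
Suppose that $\Gamma$ is spread, $\Sigma_\delta(\Gamma)>2$ and $x(\Gamma)>2/T$. Then $P(Z\in\Gamma^\perp)\geq64\,x(\Gamma)$.
\end{lemma}
\begin{proof}
Let $k=256$, $t_1=\alpha m/(32k^2)$ and $\Gamma_t=\{\varphi\in\Gamma:\|\varphi\|^2\leq t\}$. Suppose that $t\leq t_1$ and $0\neq\varphi\in\Gamma_t$. The average of $\|\cdot\|^2$ over the multiples of $\varphi$ is half the number of its non-zero coordinates. So it exceeds $\alpha m/2\geq16k^2t$. The values $\|j\varphi\|$ change by at most $\sqrt t$ when $j$ increases by $1$. Hence, for each $i=0,\ldots,k-1$, some multiple $\varphi^{(i)}$ of $\varphi$ satisfies
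\[4i\sqrt t\leq\|\varphi^{(i)}\|\leq(4i+1)\sqrt t.\]
The sets $\varphi^{(i)}+\Gamma_t$ are disjoint and lie in $\Gamma_{16k^2t}$. Therefore $k(|\Gamma_t|-1)\leq|\Gamma_{16k^2t}|$ for all $t\leq t_1$. Since $\delta/(16k^2)=2\gamma$,
\[\Sigma_\delta(\Gamma)-1=\int_0^\infty\delta e^{-\delta t}(|\Gamma_t|-1)\,\mathrm dt\leq\frac1k\Sigma_{2\gamma}(\Gamma)+e^{-\delta t_1}|\Gamma|.\]
The left side exceeds $\Sigma_\delta(\Gamma)/2$. The last term is at most $\Sigma_\delta(\Gamma)/4$, because $|\Gamma|<T\Sigma_\delta(\Gamma)/2$ and $b$ is small. So $\Sigma_{2\gamma}(\Gamma)\geq64\Sigma_\delta(\Gamma)$, and we conclude by \eqref{eq: masses}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop: torsion}}

Put $\eta=\alpha/400$. Call $\varphi\neq0$ \emph{short} if $\|\varphi\|^2\leq\eta m$. Call a subgroup $G\subset\mathbb T^m$ \emph{flat} if it is cyclic, annihilates $W_0$, has order less than $T$, and has no short element. For flat $G$, \eqref{eq: masses} and the smallness of $b$ give
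\begin{equation}\label{eq: flat}
\max\{P(W_l\in G^\perp),P(Z\in G^\perp)\}\leq\frac{1+Te^{-\gamma\eta m}}{|G|}\leq\frac{1+1/m}{|G|}=:\omega_G\qquad(l\geq1).
\end{equation}
At most $N^{m-1}$ elements of order $N$ annihilate $W_0$. A cyclic group of order $N$ has at least $N/(1+\log_2N)$ generators. Hence
\begin{equation}\label{eq: flat sum}
\sum_{G\text{ flat}}\omega_G^{m-1}\leq e\sum_{N<T}\frac{1+\log_2N}{N}\leq Cm^2.
\end{equation}

Suppose that the event in \eqref{eq: torsion goal} occurs. By Lemma~\ref{lem: support}, we may assume that $\Theta$ is spread. Take a cyclic subgroup of $\Theta$ of order at least $T$, and a chain of subgroups from $\{0\}$ to it with prime indices. Let $G'$ be the first member that is not flat. Let $G$ be the preceding member, and put $p=[G':G]$ and $\Lambda=G^\perp$.

All the $W_l$ lie in $\Lambda$. Let $V$ be the span of $W_0,\ldots,W_m$ in $\Lambda/p\Lambda\cong\mathbb F_p^m$. Define the group $\Gamma_V$ by requiring that $\Gamma_V^\perp$ is the preimage of $V$ in $\Lambda$. The lattice $(G')^\perp$ contains $p\Lambda$ and all the $W_l$. Therefore
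\[\dim V\leq m-1,\qquad G'\subset\Gamma_V\subset\Theta.\]
In particular, either $|\Gamma_V|\geq T$ or $\Gamma_V$ has a short element. We consider three cases.

\emph{Case 1: $x(\Gamma_V)\leq2/T$.} Since $\dim V\leq m-1$, at least two of $W_0,\ldots,W_m$ lie in the span of their predecessors in $\Lambda/p\Lambda$. Let $W_l$ be the second such vector. Then $W_0,\ldots,W_{l-1}$ are linearly independent over $\mathbb Q$ but dependent modulo $p$. So $p$ divides each of their maximal minors, and belongs to a list of at most $m^2$ primes determined by them.

Moreover, $W_l$ lies in the lattice $p\Lambda+\sum_{i<l}\mathbb ZW_i$. This lattice is determined by $G$, $p$ and the earlier vectors. It is contained in $\Gamma_V^\perp$, so by \eqref{eq: masses} its mass under the law of $W_l$ is at most $2/T$. The other $m-1$ random vectors lie in $\Lambda$. Hence, for fixed $G$ and $l$, the probability of all this is at most $m^2(2/T)\omega_G^{m-1}$. By \eqref{eq: flat sum}, Case 1 has probability at most $Cm^5/T$.

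\emph{Case 2: $x(\Gamma_V)>2/T$ and $\Sigma_\delta(\Gamma_V)\leq2$.} Now $|\Gamma_V|<T$. So $\Theta$ contains a short element $\varphi$ of some order $N<T$, with $\Sigma_\delta(\langle\varphi\rangle)\leq2$. If $N<20$, then $\varphi$ has at most $100\eta m<\alpha m$ non-zero coordinates, which is excluded. The number of short elements of order $N$ is at most
\[e^m\Big(\sum_{j=0}^{N-1}e^{-\sin^2(\pi j/N)/\eta}\Big)^m\leq e^m(1+N\sqrt\eta)^m.\]
By \eqref{eq: masses}, each one with $\Sigma_\delta(\langle\varphi\rangle)\leq2$ belongs to $\Theta$ with probability at most $(2/N)^m$. Since $N\geq20$ and $\sqrt\eta\leq1/20$, Case 2 has probability at most $T(e/5)^m$.

\emph{Case 3: $x(\Gamma_V)>2/T$ and $\Sigma_\delta(\Gamma_V)>2$.} Fix a flat group $G$. Consider the pairs $(p,V)$ such that $V$ is a proper subspace of $\Lambda/p\Lambda$ and $\Gamma_V$ satisfies the assumptions of Lemma~\ref{lem: lazy}. Let $\mathcal E_{p,V}$ be the event that $W_0,\ldots,W_m$ lie in $\Lambda$, span $V$ in $\Lambda/p\Lambda$, and have rank $m$ over $\mathbb Q$. Write $x=x(\Gamma_V)$ and $r=\lfloor m/2\rfloor$.

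Let $Z_1,\ldots,Z_r$ be independent copies of $Z$, independent of the $W_l$. Let $\mathcal D_{p,V}$ be the event that they lie in $\Gamma_V^\perp$ and are linearly independent in $\Lambda/p\Lambda$. A linear relation in $\Lambda/p\Lambda$ also holds in $\mathbb Z^m/p\mathbb Z^m$. A given subspace of the latter of dimension at most $r$ contains $Z$ with probability at most $(1-\gamma/2)^{m-r}\leq32x$. So Lemma~\ref{lem: lazy} gives
\[P(\mathcal D_{p,V})\geq(32x)^r.\]

On $\mathcal E_{p,V}\cap\mathcal D_{p,V}$, complete $Z_1,\ldots,Z_r$ to a basis of $V$ with some of the $W_l$. These vectors are also linearly independent over $\mathbb Q$. Add one more $W_l$ outside their rational span. This gives a set $J\subset\{0,\ldots,m\}$ with $|J|\leq m-r$ for which the following event $\mathcal F_{J,p,V}$ occurs: the vectors $Z_1,\ldots,Z_r,(W_l)_{l\in J}$ lie in $\Lambda$, are linearly independent over $\mathbb Q$, are dependent in $\Lambda/p\Lambda$, and span $V$ there.

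Write $J'=J\setminus\{0\}$. The $m-|J'|\geq r$ unused random vectors $W_l$ are independent of $\mathcal F_{J,p,V}$, and they must lie in $\Gamma_V^\perp\subset\Lambda$. We use \eqref{eq: masses} for $r$ of them and \eqref{eq: flat} for the others. This gives
\[P(\mathcal E_{p,V})(32x)^r\leq\sum_JP(\mathcal F_{J,p,V})\,x^r\,\omega_G^{m-r-|J'|}.\]
For fixed $J$, at most $m^2$ of the events $\mathcal F_{J,p,V}$ occur at the same time. Indeed, $p$ must divide a given non-zero minor, and $p$ then determines $V$. So $\sum_{p,V}P(\mathcal F_{J,p,V})\leq m^2\omega_G^{r+|J'|}$ by \eqref{eq: flat}. It follows that
\[\sum_{p,V}P(\mathcal E_{p,V})\leq32^{-r}2^{m+1}m^2\omega_G^m.\]
By \eqref{eq: flat sum} and $\omega_G\leq2$, Case 3 has probability at most $2^{-m}$.

The three cases give \eqref{eq: torsion goal}, and Proposition~\ref{prop: torsion} follows.

\section{Singularity problems for mixtures}\label{sect: singularity}

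In this section, we combine the preceding results to prove Theorems~\ref{thm: local} and \ref{thm: main}.

\subsection{Proof of Theorem~\ref{thm: local}}

Let $\mathcal N$ be the event in the theorem, and let $q=\max_jq(\mu_j)$. Fix $\varepsilon\in(0,\delta/4]$, and define $H$ by $e^{-Hn}=qe^{\varepsilon n}$. Then $H\in[\varepsilon,1]$. By Markov's inequality, each row is heavy with probability at most $e^{-\varepsilon n}$. With $K_0=\lceil3/\varepsilon\rceil$, more than $K_0$ rows are heavy with probability at most $e^{-2n}$. By Lemma~\ref{lem: regular} and Proposition~\ref{prop: kernel}, the following holds on $\mathcal N$, outside an event of probability at most $3e^{-2n}$:
\begin{equation}\label{eq: right}
\text{at most $K_0$ rows are heavy, and }\lambda_j(v^\perp)\leq qe^{2\varepsilon n}\text{ for all $j$ and all }v\in\ker A\setminus\{0\}.
\end{equation}

We now turn to the left kernel. For each row, condition on the product measure from which it is sampled. The entries of $A$ become independent. So the rows of $A^\top$ are independent $\delta$-mixtures, with all atoms at most $e^{-\delta n}$. Apply Lemma~\ref{lem: regular} and Proposition~\ref{prop: kernel} to $A^\top$, with $(\delta,\delta/2,0)$ in place of $(H,\varepsilon,K_0)$. On $\mathcal N$, outside an event of probability at most $2e^{-2n}$, every non-zero $u\in\ker A^\top$ is then regular and satisfies $Q(\nu,u,0)\leq e^{-\delta n/2}$. Here $\nu$ is the conditional law of the first column. For an integer vector $u$, the sum $\sigma\cdot u$ takes at most $2nu_1^*+1$ values. Hence $2nu_1^*+1\geq e^{\delta n/2}$, and regularity gives
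\begin{equation}\label{eq: left}
u^*_{\lceil n/20\rceil}\geq e^{\delta n/3}\quad\text{for all non-zero }u\in\mathbb Z^n\cap\ker A^\top.
\end{equation}
From here on we drop the conditioning.

Let $A^{(j)}$ be the matrix $A$ without row $j$. Choose $v^{(j)}\in\ker A^{(j)}\setminus\{0\}$ as a function of $A^{(j)}$. Let $\mathcal T_j$ be the event that $\theta^\top A^{(j)}=0$ for some $\theta\in\mathbb T^{n-1}$ of finite order at least $e^{\delta n/3}$.

Suppose that $\mathcal N$, \eqref{eq: right} and \eqref{eq: left} hold. Take a primitive integer vector $u\in\ker A^\top$. Since $n/20>K_0$, there is a light row $j$ with $|u_j|\geq e^{\delta n/3}$. We have
\[\sum_{i\neq j}\frac{u_i}{u_j}X_i=-X_j\in\mathbb Z^n.\]
As $u$ is primitive, $(u_i/u_j)_{i\neq j}$ has order $|u_j|$ in $\mathbb T^{n-1}$. So $\mathcal T_j$ occurs. The same identity shows that $X_j\cdot v^{(j)}=0$. Hence $v^{(j)}\in\ker A$, and \eqref{eq: right} applies to it. Thus, for some $j$, both events
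\[\mathcal T_j\cap\{\lambda_j((v^{(j)})^\perp)\leq qe^{2\varepsilon n}\}\qquad\text{and}\qquad\{\text{row $j$ is light, }X_j\cdot v^{(j)}=0\}\]
occur. The first depends only on $A^{(j)}$. Given $A^{(j)}$, the second has probability $\lambda_j((v^{(j)})^\perp)$. Therefore, for each fixed $\varepsilon\in(0,\delta/4]$ and large $n$,
\begin{equation}\label{eq: key}
P(\mathcal N)\leq5e^{-2n}+qe^{2\varepsilon n}\sum_{j=1}^nP(\mathcal T_j).
\end{equation}

We use \eqref{eq: key} twice. First, take $\varepsilon=\delta/4$ and use $P(\mathcal T_j)\leq1$. This gives $P(\mathcal N)\leq2ne^{-\delta n/2}$. By Lemma~\ref{lem: sparse} and \eqref{eq: basic}, $A$ or $A^\top$ has a $K$-sparse kernel vector with probability at most $Cn^K(1-\delta)^n$. Hence
\[P(\operatorname{rank}A^{(j)}<n-1)\leq P(\det A=0)\leq e^{-\delta n/3}.\]
Now apply Proposition~\ref{prop: torsion} with $a=\delta/3$ to $A^{(j)}$, conditionally on the product measures of the rows. Together with the last bound, it gives $P(\mathcal T_j)\leq e^{-c_1n}$, where $c_1>0$ depends only on $\delta$.

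Secondly, take $\varepsilon=\min(c_1,\delta)/4$ in \eqref{eq: key}. Since $q\geq2^{-n}$, we obtain $P(\mathcal N)\leq e^{-cn}q$. This proves Theorem~\ref{thm: local}.

\subsection{Proof of Theorem~\ref{thm: main}}

Write $q=q(\mu)$, and note that $q\leq P(X_1=\pm X_2)$. Let $\mathcal P$ be the event that two rows agree up to sign. Let $\mathcal C$ be the event that $Av=0$ for some $v\in\mathcal V_K$.

We first show that the other short relations among rows are negligible. Let $\hat\mu(\theta)=Ee^{2\pi i\theta\cdot X_1}$ for $\theta\in\mathbb T^n$, so that $\int|\hat\mu|^2=q$. Multiplication by a non-zero integer preserves the Haar measure of $\mathbb T^n$. Hence, if $u\in\mathbb Z^n$ has at least three non-zero coordinates, H\"older's inequality gives
\[P(A^\top u=0)=\int\prod_j\hat\mu(u_j\theta)\,\mathrm d\theta\leq\int|\hat\mu|^3.\]
Since $\mu$ is a $\delta$-mixture, $|\hat\mu(\theta)|\leq\exp\{-\delta\sum_i\sin^2(2\pi\theta_i)\}$. The set on which $\sum_i\sin^2(2\pi\theta_i)\leq\eta n$ has measure at most
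\[e^n\Big(\int_0^1e^{-\sin^2(2\pi t)/\eta}\,\mathrm dt\Big)^n\leq4^{-n}\]
for a small absolute constant $\eta$. So $\int|\hat\mu|^3\leq e^{-\delta\eta n}q+4^{-n}\leq e^{-cn}q$. The only elements of $\mathcal V_K$ with fewer than three non-zero coordinates are the vectors $e_i\pm e_j$. By Lemma~\ref{lem: sparse} and Theorem~\ref{thm: local},
\begin{equation}\label{eq: union}
S_n=P(\mathcal P\cup\mathcal C)+O(e^{-cn}q).
\end{equation}

The event $\mathcal P\cup\mathcal C$ is a union of polynomially many events, and the sum of their probabilities is the bracket in \eqref{eq: main}. By Bonferroni's inequality, it remains to show that the intersection of any two of them is exponentially less likely than one of the two.

Given two different pairs of rows, some row of the second pair is not in the first. By \eqref{eq: basic}, both pairs agree up to sign with probability at most $2(1-\delta)^nP(X_1=\pm X_2)$. Next, for $v\in\mathcal V_K$,
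\[P(X_1=\pm X_2,\ Av=0)\leq(1-\delta)^{n-2}P(X_1=\pm X_2).\]
Finally, let $v\neq w$ in $\mathcal V_K$. Since $v^\perp$ is spanned by sign vectors, some sign vector lies in $v^\perp\setminus w^\perp$. Membership in this set depends on at most $2K$ coordinates, so $\mu(v^\perp\setminus w^\perp)\geq\delta^{2K}$. Hence
\[P(Av=Aw=0)\leq(1-\delta^{2K})^n\mu(v^\perp)^n.\]
Together with \eqref{eq: union}, this proves \eqref{eq: main}. The last assertion of Theorem~\ref{thm: main} follows from Theorem~\ref{thm: mixture}.

\section{Singularity problems for Curie-Weiss models}\label{sect: CW}

In this section, $\mu$ is given by \eqref{eq: CW}. By symmetry, we may assume $h\geq0$.

\subsection{Proof of Theorem~\ref{thm: CW}}

By Theorem~\ref{thm: mixture}, we may apply Theorem~\ref{thm: main}. From \eqref{eq: CW},
\[P(X_1=X_2)=\frac{Z_{d,2\beta,2h}}{Z_{d,\beta,h}^2},\qquad P(X_1=-X_2)=\frac{Z_{d,2\beta,0}}{Z_{d,\beta,h}^2},\qquad\mu(\sigma_i=\pm\sigma_j)=\frac{1\pm r_n}2.\]
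It remains to discard the $v\in\mathcal V_K$ with at least three non-zero coordinates.

By Hubbard's transformation, $\mu$ is a mixture of the measures $P_p$ under which the spins are independent and all equal $1$ with the same probability $p\in(0,1)$; see \cite[Lemma~5.1]{CP}. Let $f_p(t)=|pe^{2\pi it}+(1-p)e^{-2\pi it}|$. Then $f_p(t)^2=1-4p(1-p)\sin^2(2\pi t)$. Hence $f_p(t)^2\geq\cos^2(2\pi t)$ and $1-f_p(t)\geq2p(1-p)\sin^2(2\pi t)$. By Fourier inversion and H\"older's inequality,
\[P_p(\sigma\cdot v=0)\leq\int_0^1f_p^3\leq\int_0^1f_p^2-\frac{p(1-p)}4=P_p(\sigma_1=\sigma_2)-\frac14P_p(\sigma_1=1,\sigma_2=-1).\]
Averaging over $p$ gives $\mu(v^\perp)\leq(1+r_n)/2-\delta^2/4$, with $\delta$ from Theorem~\ref{thm: mixture}. There are only polynomially many such $v$. So their total contribution is exponentially smaller than $((1+r_n)/2)^n$, and Theorem~\ref{thm: CW} follows.

\subsection{Proof of Theorem~\ref{thm: CW asymptotics}}

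We use the leading terms of the expansions in \cite[Theorem~1.1]{CP}; see also \cite{SZ}. For $(\beta,h)\neq(\beta_c,0)$, there is a constant $e_0>0$ with
\begin{equation}\label{eq: Z}
Z_{d,\beta,h}\sim e_0e^{n\psi(\beta,h)}.
\end{equation}
For $h=0$ and $\beta\leq\beta_c$, we have $\psi(\beta,0)=\ln2$, and
\begin{equation}\label{eq: Z high}
Z_{d,\beta,0}\sim(1-\beta/\beta_c)^{-1/2}2^n\ \ (\beta<\beta_c),\qquad Z_{d,\beta_c,0}\sim\frac{(3/4)^{1/4}\Gamma(1/4)}{\sqrt{2\pi}}n^{1/4}2^n.
\end{equation}

\subsubsection{For \texorpdfstring{$h=0$ and $\beta\leq\beta_c/2$}{h=0 and small beta}}

Let $x=\beta/\beta_c$. The function $\beta\mapsto\ln(2^{-n}Z_{d,\beta,0})$ is convex, with derivative $d(1+(n-1)r_n)$. By \eqref{eq: Z high}, it converges to $-\frac12\ln(1-2d\beta)$ on $(0,\beta_c)$. So the derivatives converge as well, and $nr_n\to x/(1-x)$. For $\beta=0$ this is trivial. Hence
\[\Big(\frac{1+r_n}2\Big)^n+\Big(\frac{1-r_n}2\Big)^n\sim2^{1-n}\cosh\frac x{1-x}.\]
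Inserting this and \eqref{eq: Z high} into Theorem~\ref{thm: CW} gives cases (1) and (2).

\subsubsection{For the remaining parameters}

Let $z_*$ be the largest solution of $z=\tanh(2d\beta z+h)$. The maximum defining $\psi(\beta,h)$ is attained at $z_*$. Also, $|\frac1n\sum_j\sigma_j|\to z_*$ in probability, so $r_n\to z_*^2$; see \cite[Chapter~2]{FV}. We claim that in cases (3) and (4),
\begin{equation}\label{eq: rows win}
e^{-\kappa}>\frac{1+z_*^2}2.
\end{equation}

If $z_*=0$, then $h=0$ and $\beta\leq\beta_c<2\beta$. So $\psi(\beta,0)=\ln2<\psi(2\beta,0)$, and \eqref{eq: rows win} holds.

If $z_*>0$, put $U(m)=d\beta m^2+hm$ and $t=U'(z_*)$, so that $z_*=\tanh t$. For every real $u$, we have $u\tanh u+s(\tanh u)=\ln(2\cosh u)$. Hence
\[\psi(\beta,h)=U(z_*)-tz_*+\ln(2\cosh t).\]
Take $m=\tanh2t\neq z_*$. Since $\beta>0$, the function $U$ is strictly convex, and
\[\psi(2\beta,2h)\geq2U(m)+s(m)>2U(z_*)-2tz_*+\ln(2\cosh2t).\]
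Therefore $e^{-\kappa}>\cosh(2t)/(2\cosh^2t)=(1+z_*^2)/2$, which is \eqref{eq: rows win}.

By \eqref{eq: rows win}, we have $\kappa<\ln2$, and the last two terms in Theorem~\ref{thm: CW} are exponentially negligible. For $h\neq0$, we have $\psi(2\beta,0)<\psi(2\beta,2h)$, so $Z_{d,2\beta,0}$ is negligible as well. Cases (3) and (4) now follow from \eqref{eq: Z} and \eqref{eq: Z high}. This completes the proof of Theorem~\ref{thm: CW asymptotics}.

\end{document}
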